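\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pad}{\mathrm{pad}}

\title{Saturate and Average:\\ A Short Proof that One Gradient Step Leads to Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer that can add numbers may learn to add variables by routing their values into its existing addition circuit. Exoo, Bietti and Sous showed, in a simplified model, that one population gradient step writes the associative memory used for this routing. We give a shorter proof of their theorem. We observe that its hypotheses force attention to be saturated on the constant operand. As a result, the gradient on a single example is already close to an explicit rank-one matrix, unless the two summands coincide, and averaging this matrix gives the theorem. The argument needs neither an expansion around uniform predictions nor a cancellation of the wrong-label terms. It also gives a smaller remainder, which shows that a vanishing output scale is unnecessary.
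\end{abstract}

\section{Introduction}
Answering a prompt such as \texttt{b=17, b+19=?} takes two skills: looking up the value of a variable, and adding two numbers. Each has a known implementation in transformers, the first by induction heads~\citep{olsson2022} and the second, for modular addition, by Fourier features~\citep{nanda2023,gromov2023}. Exoo, Bietti and Sous~\citep{exoo2026} study how training connects the two. Their main theorem~\citep[Theorem~C.1]{exoo2026} starts from a model that can already add, and shows that one gradient step gives its key-query matrix a block that matches each variable with its assignment.

Their proof first replaces the model's prediction by the uniform distribution and bounds the error, which requires a very small output scale. It then expands the Jacobian of the MLP over frequencies and pairs of positions, obtaining three population terms. Two are shown to vanish by an independence argument, and the third is expanded in the embeddings. The final formula is much simpler than this computation, which leads us to ask:
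\begin{center}
\it Can the associative memory be read off from the gradient on a single example?
\end{center}

We show that it can. This paper contributes the following:
\begin{itemize}[leftmargin=*,topsep=2pt,noitemsep]
\item We prove the full theorem from one estimate on one example. The only expectation left to compute is that of a rank-one matrix.
\item We reduce the remainder from $O(V(1/N+1/T+T\alpha))$ to $O(V(1/T+\min\{1,e^\alpha/N\}))$, where $V$ is the number of variables, $N$ the modulus, $T$ the sequence length and $\alpha$ the output scale. The condition $VT\alpha\ll1$ can thus be relaxed to $\alpha=O(1)$.
\item We use only part of the original hypotheses on the initial attention, and this part holds for every sufficiently large initialization scale.
\end{itemize}

\paragraph{Related work.}
The model, the step size and the formula for the update are due to~\citep{exoo2026}, whose proof is the only earlier one we know of. Deriving associative memories from single population gradient steps follows Bietti et al.~\citep{bietti2023}. The quadratic Fourier MLP and the expansion of its output into three terms come from Gromov~\citep[Appendix~A]{gromov2023}, and the same three terms organize the gradient computation in~\citep{exoo2026}. Expanding a nearly saturated softmax around its top token is also a known device, used by Tarzanagh et al.~\citep{tarzanagh2023} to study the implicit bias of attention. Our contribution is to notice that the hypotheses of~\citep{exoo2026} place the model in this regime, where crude bounds suffice for everything except the signal. The proof below does not invoke any result from these works.

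\section{Background}
We briefly recall the two notions on which the argument rests.

\paragraph{Associative memories.}
For orthonormal embeddings, a term $uw^\top$ in a key-query matrix raises the score that a query containing $w$ gives to a key containing $u$. A sum of such terms is called an associative memory~\citep{bietti2023}. Variable lookup uses the memory that pairs each variable name with itself.

\paragraph{Softmax derivatives.}
Let $X=[x_1\cdots x_T]$ and $\sigma=\mathrm{softmax}(X^\top Wx_T)$. For logits $\xi$ and label $y$, let $\ell=-\xi_y+\log\sum_k e^{\xi_k}$ be the cross-entropy loss and $\hat p=\mathrm{softmax}(\xi)$ the prediction. With $\nabla$ denoting the gradient in $W$, direct differentiation gives
\begin{equation}\label{eq:derivatives}
\nabla\sigma_t=\sigma_t\,(x_t-X\sigma)\,x_T^\top,
\qquad
-\nabla\ell=\sum_k\big(\one\{k=y\}-\hat p_k\big)\nabla\xi_k .
\end{equation}

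\section{Setup}\label{sec:setup}
We work in the setting of~\citep[Appendix~C]{exoo2026}, with numbers $\mathcal N=\mathbb Z/N\mathbb Z$ for $N\ge2$, a set $\mathcal V$ of $V$ variables, and sequences of length $T\ge4$.

\paragraph{Model.}
The embeddings $p_t$ ($t\in[T]$), $e_n$ ($n\in\mathcal N$), $e_v$ and $\Phi_1e_v$ ($v\in\mathcal V$), and $e_\pad$ are orthonormal. Here $\Phi_1e_v$ represents a variable name copied by a fixed first layer. A fixed value matrix $\Phi_2$ maps all these embeddings isometrically into a new orthogonal subspace. Attention outputs $z=\Phi_2X\sigma$, and the logits are $\xi=\alpha M(z)$, where $\alpha>0$ and
\[
M_k(z)=\frac1N\sum_{j=1}^N\omega^{-jk}\,(w_j^\top z)^2,
\qquad
w_j=\sum_{n\in\mathcal N}\omega^{jn}\,\Phi_2e_n,
\qquad
\omega=e^{2\pi i/N}.
\]
The transpose does not conjugate. Only the key-query matrix $W$ is trained, starting from
\[
W_0=\beta\Big(p_{T-2}+p_{T-1}+\sum_{n\in\mathcal N}e_n\Big)p_T^\top .
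\]

\paragraph{Data distribution.}
Draw $t^*\in[T-3]$, $v\in\mathcal V$ and $n,m\in\mathcal N$ independently and uniformly. The prompt \texttt{v=n, v+m=?} has label $y=n+m\in\mathcal N$ and is encoded by
\[
x_{t^*}=p_{t^*}+e_n+\Phi_1e_v,\qquad
x_{T-2}=p_{T-2}+e_v,\qquad
x_{T-1}=p_{T-1}+e_m,\qquad
x_T=p_T+\Phi_1e_v,
\]
with $x_t=p_t+e_\pad$ at the other $T-4$ positions. The population loss is $L(W)=\E[\ell]$.

\section{Insights on the First Gradient Step}
We first state the result loosely and explain why it holds. Appendix~\ref{appx:theory} contains the precise statement and its complete proof.

\begin{theorem}[Informal]
Suppose that $\beta\ge\log T$, $\alpha=O(1)$ and $N,T\gg V$. Up to a negligible remainder, a suitably scaled gradient step on $L$ from $W_0$ has two effects: it lowers the score of position $T-1$, and it adds the associative memory $\sum_{v\in\mathcal V}\Phi_1e_v(\Phi_1e_v+p_T)^\top$.
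\end{theorem}

If attention puts weight $a$ on the constant $m$ and weight $b$ on the assigned number $n$, the MLP contributes $2ab$ to the label $m+n$, $a^2$ to the label $2m$, and $b^2$ to the label $2n$. These three labels have small predicted probability, so for $m\ne n$ the gradient essentially just increases $ab$. Since $a$ is already close to $1$, it does so by moving attention from the constant to the assignment. The corresponding direction is $(x_{t^*}-x_{T-1})x_T^\top$. When we average it, the numbers drop out and the position $t^*$ is spread thin, while the variable name shared by $x_{t^*}$ and $x_T$ remains.

\section{Conclusion}
In the model of~\citep{exoo2026}, the signal for variable binding is present in the gradient of every example with distinct summands. This gives a short proof of the one-step theorem and extends it to a constant output scale. Like the original, our result describes the weights after one step, with the first layer and the MLP held fixed. It does not address the accuracy of the updated model or the later phases of training.

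\begin{thebibliography}{9}

\bibitem{olsson2022}
Catherine Olsson, Nelson Elhage, Neel Nanda, et al.
In-context learning and induction heads.
\emph{Transformer Circuits Thread}, 2022.

\bibitem{nanda2023}
Neel Nanda, Lawrence Chan, Tom Lieberum, Jess Smith, and Jacob Steinhardt.
Progress measures for grokking via mechanistic interpretability.
In \emph{International Conference on Learning Representations (ICLR)}, 2023.

\bibitem{gromov2023}
Andrey Gromov.
Grokking modular arithmetic.
arXiv:2301.02679, 2023.

\bibitem{exoo2026}
Brady Exoo, Alberto Bietti, and John Sous.
Assign and add: A mechanistic study of compositional arithmetic.
arXiv:2605.31497, 2026.

\bibitem{bietti2023}
Alberto Bietti, Vivien Cabannes, Diane Bouchacourt, Herv\'e J\'egou, and L\'eon Bottou.
Birth of a transformer: A memory viewpoint.
In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2023.

\bibitem{tarzanagh2023}
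Davoud Ataee Tarzanagh, Yingcong Li, Xuechen Zhang, and Samet Oymak.
Max-margin token selection in attention mechanism.
In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2023.

\end{thebibliography}

\appendix
\section{Analysis of the Gradient Step}\label{appx:theory}

\paragraph{Notation.}
Coordinates refer to an orthonormal basis containing the embeddings, so every token $x_t$ has coordinates in $\{0,1\}$. We write $\|\cdot\|_\infty$ for the largest absolute coordinate of a vector and the largest absolute row sum of a matrix. Our matrix bounds therefore also hold entrywise. The symbol $O_\infty(r)$ denotes a term of norm $O(r)$. Note that $\|ux_T^\top\|_\infty=2\|u\|_\infty$ for every vector $u$.

\paragraph{Initial attention.}
The score $x_t^\top W_0x_T$ is $2\beta$ at $t=T-1$, is $\beta$ at $t\in\{t^*,T-2\}$, and is $0$ at the other $T-3$ positions. The corresponding attention weights thus form a geometric progression,
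\begin{equation}\label{eq:weights}
\sigma_{T-1}=:\rho_1,\qquad
\sigma_{t^*}=\sigma_{T-2}=:\rho_2,\qquad
\sigma_t=\rho_2^2/\rho_1\quad\text{otherwise},
\end{equation}
where $\rho_1$ and $\rho_2$ depend only on $\beta$ and $T$.

\begin{theorem}[One step writes the associative memory]\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that $\rho_1\ge c$ and $\rho_2\le C/T$ for constants $c,C>0$. For any $\alpha>0$, let $\varepsilon=\min\{1,e^\alpha/N\}$ and
\[
\eta=\frac{VN}{2\alpha\rho_1\rho_2(N-1)},
\qquad
\tilde W_0=W_0-(2\rho_1-1)\,p_{T-1}\Big(Vp_T+\sum_{v\in\mathcal V}\Phi_1e_v\Big)^\top .
\]
Then $W_1=W_0-\eta\nabla L(W_0)$ satisfies
\begin{equation}\label{eq:main}
W_1=\tilde W_0+\sum_{v\in\mathcal V}\Phi_1e_v(\Phi_1e_v+p_T)^\top
+O_\infty\Big(V\Big(\frac1T+\varepsilon\Big)\Big),
\end{equation}
with an implied constant depending only on $c$ and $C$.
\end{theorem}

This implies Theorem~C.1 of~\citep{exoo2026}. The hypotheses of that theorem include $\rho_1=\Theta(1)$ and $\rho_2=\Theta(1/T)$, and its conclusion is~\eqref{eq:main} with remainder $O_\infty(V(1/N+1/T+T\alpha))$. Our remainder is within this bound, because $\varepsilon\le e/N$ for $\alpha\le1$ and $\varepsilon\le1\le T\alpha$ for $\alpha>1$. The informal statement follows as well, since $\beta\ge\log T$ gives $\rho_2\le e^{-\beta}\le1/T$ and $1/\rho_1=1+2e^{-\beta}+(T-3)e^{-2\beta}<2$.

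\begin{proof}
Fix an example, and view $a=\sigma_{T-1}$ and $b=\sigma_{t^*}$ as functions of $W$. Only these two positions contain a number, so $w_j^\top z=a\omega^{jm}+b\omega^{jn}$. Squaring, and using $\frac1N\sum_j\omega^{jr}=\one\{r=0\}$ for $r\in\mathcal N$, gives
\[
M_k(z)=2ab\,\one\{k=y\}+a^2\,\one\{k=2m\}+b^2\,\one\{k=2n\}.
\]
In particular $0\le M_k(z)\le(a+b)^2\le1$, so $\hat p_k\le\varepsilon$ for all $k$. Each of $2m$ and $2n$ equals $y$ exactly when $m=n$. With $\chi=\one\{m=n\}$, the second identity in~\eqref{eq:derivatives} therefore reads
\begin{equation}\label{eq:chain}
-\frac{\nabla\ell}{\alpha}
=2(1-\hat p_y)\,\nabla(ab)+(\chi-\hat p_{2m})\,\nabla(a^2)+(\chi-\hat p_{2n})\,\nabla(b^2).
\end{equation}

We evaluate this at $W_0$, where attention is saturated: by~\eqref{eq:weights} and the hypotheses,
\begin{equation}\label{eq:saturation}
\|X\sigma-x_{T-1}\|_\infty\le1-\rho_1=2\rho_2+(T-3)\frac{\rho_2^2}{\rho_1}\le\Big(2+\frac Cc\Big)\rho_2 .
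\end{equation}
Let $D=(x_{t^*}-x_{T-1})x_T^\top$, so that $\|D\|_\infty\le2$. By~\eqref{eq:saturation}, the first identity in~\eqref{eq:derivatives} gives $\nabla a=O_\infty(\rho_2)$ and $\nabla b=\rho_2D+O_\infty(\rho_2^2)$. Hence $\nabla(ab)=\rho_1\rho_2D+O_\infty(\rho_2^2)$, while $\nabla(a^2)$ and $\nabla(b^2)$ are $O_\infty(\rho_2)$. Substituting into~\eqref{eq:chain},
\begin{equation}\label{eq:example}
-\frac{\nabla\ell}{2\alpha\rho_1\rho_2}=D+O_\infty\Big(\frac1T+\varepsilon+\chi\Big).
\end{equation}

It remains to average. Since $\E[\chi]=1/N\le\varepsilon$ and $N/(N-1)=1+O(\varepsilon)$, we obtain from~\eqref{eq:example} that
\[
W_1-W_0=V\,\E[D]+O_\infty\Big(V\Big(\frac1T+\varepsilon\Big)\Big).
\]
Now $x_{t^*}-x_{T-1}=(\Phi_1e_v-p_{T-1})+(e_n-e_m+p_{t^*})$. The second bracket is independent of $x_T$, and its mean is $\E[p_{t^*}]=O_\infty(1/T)$. Thus
\[
V\,\E[D]=\sum_{v\in\mathcal V}(\Phi_1e_v-p_{T-1})(\Phi_1e_v+p_T)^\top+O_\infty(V/T).
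\]
By~\eqref{eq:saturation}, replacing $p_{T-1}$ with $(2\rho_1-1)p_{T-1}$ changes this sum by $O_\infty(V/T)$, which yields~\eqref{eq:main}.
\end{proof}

\paragraph{The unused hypothesis.}
The following comments play no role in the proof. The statement in~\citep{exoo2026} also assumes $\sigma_t=\Theta(1/T)$ for every $t\ne T-1$. For large $T$ this should be read as an upper bound, since by~\eqref{eq:weights} the assumptions on $\rho_1$ and $\rho_2$ already give each padding token weight $O(1/T^2)$. Theorem~\ref{thm:main} applies under either reading.

Nor is there a version of the theorem in which the padding keeps a constant share $\mu$ of the attention. To see this, take any $\beta$. By~\eqref{eq:derivatives}, $e_\pad^\top(\nabla\sigma_t)p_T=-\mu\sigma_t$ for $t\in\{t^*,T-1\}$, so the $(e_\pad,p_T)$ entries of the three gradients on the right of~\eqref{eq:chain} are the constants $-2\mu\rho_1\rho_2$, $-2\mu\rho_1^2$ and $-2\mu\rho_2^2$. As $\alpha\to0$, the means of their coefficients tend to $2(1-1/N)$, $0$ and $0$, and hence $e_\pad^\top W_1p_T\to-2V\mu$. The main terms of~\eqref{eq:main} vanish in this entry. The conclusion, even with the original remainder, can therefore hold for all small $\alpha$ only if $\mu=O(1/N+1/T)$.

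\end{document}
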